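# Shot-noise distributions in chaotic mesoscopic cavities: exact results and the limits of closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the zero-temperature shot-noise power of a chaotic cavity with ideal leads carrying $N_1$ and $N_2$ channels. Kumar and Pandey observed that its Laplace transform is a determinant or a Pfaffian, but that the transform is difficult to invert. We determine exactly when the inverse is piecewise elementary. With $N=\min(N_1,N_2)$, the condition is $N\le3$ in the unitary and symplectic classes, $N\le6$ in the orthogonal class with $N_1-N_2$ odd, and $N\le2$ in the orthogonal class with $N_1-N_2$ even. Outside the last case we invert the transform for all channel numbers as a finite sum of iterated integrals, and prove that the number of nested integrations cannot be reduced. In the last case, which includes symmetric leads, no finite number of quadratures gives the whole distribution once $N\ge3$.

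## 1. Introduction

Conductance and shot-noise power are the two basic observables of coherent transport through a chaotic cavity [1, 2]. Both are sums over the transmission eigenvalues. For ideal leads these eigenvalues form a Jacobi ensemble, which is orthogonal (OE, $\beta=1$), unitary (UE, $\beta=2$) or symplectic (SE, $\beta=4$) according to the symmetries of the cavity. When few channels are open the fluctuations are far from Gaussian, and the full distributions are needed.

For the conductance much is known. Kumar and Pandey [3] wrote the Laplace transform of its distribution as a determinant or a Pfaffian, and inverted it explicitly for a range of channel numbers. Forrester and Kumar [4] later gave recursive schemes for the same problem. At the end of [3] it is noted that the transform formulas carry over to shot noise, but that their inversion meets technical difficulties.

The shot-noise distribution for $N_1=N_2=1$ was found by Pedersen, van Langen and Büttiker [5]. Sommers, Wieczorek and Savin [6] located the singular points for general channel numbers and obtained the behaviour at the edges. Fourier series with determinant or Pfaffian coefficients appear in [6] and in the work of Khoruzhenko, Savin and Sommers [7], who point out the lack of explicit results beyond one channel. Cumulants and large deviations are treated in [7–9], and [10] is a recent review. We know of no earlier result that decides for which channel numbers a closed form exists.

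Here we answer this question for the three invariant ensembles. Write $N=\min(N_1,N_2)$ and $M=\max(N_1,N_2)$. The distribution is piecewise elementary precisely in the following cases:

- $N\le3$, for UE and SE;
- $N\le6$, for OE with $M-N$ odd;
- $N\le2$, for OE with $M-N$ even.

In the first two families we also give a finite formula for every $N$, and find the least possible number of nested integrations on each interval between singular points. In the third family we find exactly the intervals on which the distribution can be expressed by quadratures.

Our inversion reduces the problem to the volume common to a ball and a box. For the cube, the Laplace transform of this volume and explicit formulas in dimensions two and three are known from work of Tibken, Constales and Weissman; see [11]. Our recursion for these volumes is an analogue of Schläfli's formula, whose solution by iterated integrals was studied by Aomoto [12]. The lower bounds use classical results of Liouville [13], Chen [14] and Kimura [15]. A related question, the existence of closed forms for the sample variance of three observations, is considered in [16].

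Section 2 finds the algebraic structure of the Laplace transform. Section 3 contains the inversion and explicit results for small $N$. The classification is stated in section 4, and section 5 concludes. The longer proofs are in two appendices.

## 2. Laplace Transform of Shot-Noise Distribution

The joint density of the transmission eigenvalues $T_j\in[0,1]$ is [1]

$$
P(T_1,\dots,T_N)\propto|\Delta_N(T)|^\beta\prod_{j=1}^NT_j^\alpha,\qquad \alpha=\frac\beta2(M-N+1)-1, \tag{1}
$$

where $\Delta_N$ is the Vandermonde determinant. The exponent $\alpha$ is a non-negative integer, except for OE with $M-N$ even, where it is one of $-\frac12,\frac12,\frac32,\dots$

The dimensionless shot-noise power is $p=\sum_jT_j(1-T_j)$. We use the variables

$$
x_j=2T_j-1,\qquad q=\sum_{j=1}^Nx_j^2=N-4p .
$$

If $f(q)$ is the density of $q$ on $(0,N)$, the density of $p$ is $F(p)=4f(N-4p)$. The Laplace transform of $f$ is

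$$
Z(s)=\text{const}\int_{[-1,1]^N}|\Delta_N(x)|^\beta\prod_{j=1}^Nw(x_j)\,dx_j,\qquad w(x)=(1+x)^\alpha e^{-sx^2}. \tag{2}
$$

Restricting the integration to a small ball about the origin shows that

$$
Z(s)\ne O(s^ce^{-s})\quad\text{as }s\to+\infty,\text{ for every }c. \tag{3}
$$

Put

$$
u=e^{-s},\qquad E=E(s)=\int_0^1e^{-sx^2}dx,\qquad H=E(2s),\qquad R=\mathbb C[1/s].
$$

Integration by parts gives

$$
(2s\partial_s+1)E(\lambda s)=u^\lambda, \tag{4}
$$

and also, for every polynomial $Q\in R[x]$,

$$
\int_{-1}^1Qe^{-sx^2}dx\in RE+Ru,\qquad \int_{-1}^1Qe^{-2sx^2}dx\in RH+Ru^2. \tag{5}
$$

We call the elements of $RH+Ru^2$ *Gaussian*.

For $\beta=1$ we use, as in [3], the Pfaffian formula of de Bruijn [17]. Define

$$
\langle\phi,\psi\rangle=\int_{-1}^1\!\int_{-1}^1\operatorname{sgn}(y-x)\,\phi(x)\psi(y)\,dx\,dy .
$$

Then $Z$ is a constant multiple of $\operatorname{Pf}[\langle\phi_j,\phi_k\rangle]_{j,k=0}^{N-1}$, with $\phi_j=x^jw$. For odd $N$ the matrix is bordered by the integrals $\Phi_j=\int_{-1}^1\phi_j\,dx$. Performing one of the two integrations gives

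$$
\langle\phi,G'\rangle=\big(G(1)+G(-1)\big)\int_{-1}^1\phi\,dx-2\int_{-1}^1\phi\,G\,dx. \tag{6}
$$

### 2.1. Integer $\alpha$

In this case

$$
Z=\sum_{n=0}^Na_nX_n,\qquad a_n\in R,\quad a_N\neq0, \tag{7}
$$

where

$$
X_n=\begin{cases}u^{N-n}E^n,&\beta=2,4,\\ u^{N-n}H^{\lfloor n/2\rfloor}E^{\,n-2\lfloor n/2\rfloor},&\beta=1.\end{cases} \tag{8}
$$

For $\beta=2,4$, expand the polynomial in (2) and apply (5) to each variable.

For $\beta=1$, first take $\phi_j=x^je^{-sx^2}$. By reflection, $\langle\phi_j,\phi_k\rangle=0$ when $j+k$ is even. For odd $k$ we have $\phi_k=(Q_ke^{-sx^2})'$ with $Q_k\in R[x]$ even. Put $b_k=2Q_k(1)$ for odd $k$ and $b_k=0$ for even $k$. Then (6) gives

$$
\langle\phi_j,\phi_k\rangle=u(\Phi_jb_k-\Phi_kb_j)+\text{Gaussian}.
$$

By bilinearity the same form holds for $\phi_j=x^jw$, with other $b_j\in R$. The part of the matrix that contains $\Phi$, including the border, has rank at most two. Hence the Pfaffian has degree at most one in $\Phi$, and so in $E$. It is homogeneous of degree $N$ when $u,E,H$ are given degrees $1,1,2$. This proves the expansion (7).

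In all cases $a_N\ne0$ by (3), since every other term contains a factor $u$.

### 2.2. Half-integer $\alpha$

Here $\beta=1$, and three further functions occur:

$$
W_0=\int_{-1}^1w\,dx,\qquad W_1=\int_{-1}^1xw\,dx,\qquad D=\langle w,xw\rangle .
$$

Let $W=(W_0,W_1)^T$. For those $j\ge0$ for which the power of $u$ is non-negative, put

$$
W^{(j)}=H^ju^{N-1-2j}W,\qquad D^{(j)}=H^ju^{N-2-2j}D .
$$

Let $\mathcal G$ be the span over $\mathbb C(s)$ of the functions $H^ju^{N-2j}$, $0\le 2j\le N$. With $m=\lfloor(N-1)/2\rfloor$, we claim that

$$
Z\equiv\sum_{j=0}^m\big(b_jD^{(j)}+c_jW^{(j)}\big)\pmod{\mathcal G},\qquad (b_m,c_m)\ne(0,0). \tag{9}
$$

The scalars $b_j$ and row vectors $c_j$ are Laurent polynomials in $s$, and $b_m=0$ for odd $N$.

For $N\le2$ this is immediate. For $N\ge3$ we pass to a basis of derivatives, a device familiar from the theory of skew-orthogonal polynomials [18]. Let $G_j=(1-x)^j(1+x)w$ and $\kappa=2^{\alpha+1}$, so that $G_j(-1)=0$ and $G_j(1)=\kappa u\,\delta_{j0}$. Take

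$$
\phi_0=w,\qquad\phi_1=xw,\qquad\phi_{j+2}=G_j'\quad(0\le j\le N-3).
$$

Since $G_j'/w$ is a polynomial of degree $j+2$ with leading coefficient $\pm2s$, this change multiplies the Pfaffian by a non-zero constant times $s^{N-2}$. Because $2\alpha+1$ is a non-negative integer, (5) and (6) give

$$
\langle x^iw,G_j'\rangle=\kappa uW_i\,\delta_{j0}+\text{Gaussian}\qquad(i=0,1),
$$

$$
\langle G_j',G_k'\rangle=\int_{-1}^1(G_jG_k'-G_j'G_k)\,dx=\text{Gaussian}.
$$

For even $N$ the only non-Gaussian entries are those with index pairs $(0,1)$, $(0,2)$ and $(1,2)$. Each term of the Pfaffian contains at most one of them, which gives the form (9). The coefficient of $D$ is $\operatorname{Pf}[\langle G_j',G_k'\rangle]$. By de Bruijn's formula for $\beta=4$, this is a non-zero multiple of

$$
\int_{[-1,1]^m}\Delta_m(x)^4\prod_{j=1}^m(1+x_j)^{2\alpha+2}e^{-2sx_j^2}dx_j .
$$

As in (3), this integral is not $O(s^ce^{-s})$. Its $H^m$ term is therefore present, and $b_m\ne0$.

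For odd $N$ the border is $(W_0,W_1,\kappa u,0,\dots,0)$. Subtract $\kappa u$ times the border row and column from row and column 2. The only non-Gaussian entries are now $D$ and the border entries. Each term of the Pfaffian contains exactly one border entry, and it can contain $D$ only if that entry is $\kappa u$. This again gives (9). Every term except $c_mW^{(m)}$ has a factor $u$, so $c_m\neq0$ by (3).

## 3. Exact Results for Shot-Noise Distribution

### 3.1. Inversion for integer $\alpha$

Let $\lambda=(\lambda_1,\dots,\lambda_d)$ be a list with entries in $\{1,2\}$. Call $a=N-\sum_i\lambda_i\ge 0$ its *offset*. For $\nu\in\mathbb Z$ define the distribution

$$
v_\lambda^{[\nu]}(q)=\mathcal L^{-1}\Big\{s^{-\nu-1}u^a\prod_{i=1}^dE(\lambda_is)\Big\}.
$$

Thus $v_\lambda^{[0]}$ is the volume of $\{x\in[0,1]^d:\ \sum_i\lambda_ix_i^2\le q-a\}$, and the other $v_\lambda^{[\nu]}$ are its successive integrals and derivatives. From (4),

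$$
(d+2\nu)\,v_\lambda^{[\nu]}=2(q-a)\,v_\lambda^{[\nu-1]}+\sum_{i=1}^dv_{\lambda\setminus i}^{[\nu]}, \tag{10}
$$

where $\lambda\setminus i$ is the list with its $i$th entry removed. Set

$$
y_\lambda=v_\lambda^{[-\lceil d/2\rceil]},\qquad S_\lambda=\begin{cases}y_\lambda,&d\text{ even},\\ \sqrt{q-a}\;y_\lambda,&d\text{ odd}.\end{cases}
$$

For $a<q<a+1$ the volume is that of an orthant of an ellipsoid. Hence $S_\lambda=0$ for $q<a$, and

$$
S_\lambda=c_\lambda:=\frac{\pi^{\lfloor d/2\rfloor}}{2^d\sqrt{\lambda_1\cdots\lambda_d}}\qquad(a<q<a+1). \tag{11}
$$

For even $d$ and $q>a$, equation (10) at $\nu=-d/2$ reads

$$
S_\lambda'=-\frac12\sum_i\frac{S_{\lambda\setminus i}}{(q-a)\sqrt{q-a-\lambda_i}}. \tag{12}
$$

For odd $d$ and $q>a$, equation (10) at $\nu=-(d+1)/2$ gives $2\sqrt{q-a}\,S_\lambda'=-\sum_iS_{\lambda\setminus i}'$. Inserting (11) and (12), we obtain

$$
S_\lambda'=\frac14\sum_{i\ne j}\frac{S_{\lambda\setminus\{i,j\}}}{(q-a-\lambda_i)\sqrt{(q-a)(q-a-\lambda_i-\lambda_j)}}-c_\lambda\sum_i\delta(q-a-\lambda_i). \tag{13}
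$$

Equations (11)–(13) determine every $S_\lambda$, including all constants of integration.

For $\nu>-\lceil d/2\rceil$ the factor $d+2\nu$ is positive. Therefore (10) expresses $v_\lambda^{[\nu]}$ as a combination, with polynomial coefficients, of the $y_\mu$ for sublists $\mu$ of $\lambda$. The coefficient of $y_\lambda$ itself is a positive multiple of $(q-a)^{\nu+\lceil d/2\rceil}$.

The lists occurring in (8) are $(1,\dots,1)$ for UE and SE, and $(2,\dots,2)$ or $(1,2,\dots,2)$ for OE. Each of these two families is closed under taking sublists. Within a family a list is determined by its sum $n$, so we may write $y_n$ and $S_n$. Inverting (7) term by term gives

$$
f(q)=\sum_{n=1}^N\Pi_n(q)\,y_n(q),\qquad0<q<N, \tag{14}
$$

with polynomials $\Pi_n$ computed from (10). Moreover $\Pi_N\ne0$, because distinct powers of $1/s$ in $a_N$ give distinct powers of $q$ in $\Pi_N$.

We now list some explicit cases, writing $\Theta$ for the step function. For $N=1$ and any $\beta$ and $M$,

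$$
f(q)=\frac{\alpha+1}{2^{\alpha+2}\sqrt q}\Big[(1+\sqrt q)^\alpha+(1-\sqrt q)^\alpha\Big]. \tag{15}
$$

### 3.2. Results for OE ($\beta=1$)

For $N=2$, the change of variables to $g=T_1+T_2$ and $p=g-g^2+2T_1T_2$ absorbs the Vandermonde factor. For every $M\ge2$ it gives

$$
F(p)=\frac{M(M^2-1)}{2^{(M+3)/2}}\int(g^2-g+p)^{(M-3)/2}\,dg. \tag{16}
$$

The range is $|g-1|\le\sqrt{1-2p}$. When $p<\frac14$, the two intervals of half-length $\sqrt{1/4-p}$ centred at $\frac12$ and $\frac32$ are omitted. The integral is elementary for both parities of $M$.

- $M=2$, $N=2$, with $z=\sqrt{q-1}$:

$$
f=\frac3{8\sqrt2}\left[\ln\left|\frac{1+\sqrt q}{1-\sqrt q}\right|-2\,\Theta(q-1)\ln\frac{1+\sqrt{1+z}}{1+\sqrt{1-z}}\right].
$$

- $M=3$, $N=2$:

$$
f=\tfrac32\Big[\sqrt{q/2}-\Theta(q-1)\sqrt{q-1}\Big].
$$

- $M=4$, $N=3$, where $Z=45(EH-2uH+u^2E)/(16s^2)$:

$$
\begin{aligned}f={}&\frac{45q^2}{128\sqrt2}\Big[\pi-2\Theta(q-1)\arctan\sqrt{q-1}-2\Theta(q-2)\arctan\sqrt{q/2-1}\Big]\\&+\frac{15}{64}\Big[\Theta(q-1)(14-11q)\sqrt{(q-1)/2}+\Theta(q-2)(13q-20)\sqrt{q-2}\Big].\end{aligned}
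$$

- $M=3$, $N=3$, for $0<q<1$. Only the term $c_1W^{(1)}$ of (9) contributes, and it gives an elliptic integral:

$$
f=-\frac{45}{32}\int_{-\sqrt q}^{\sqrt q}x\sqrt{\frac{q-x^2}{1+x}}\,dx=\frac{45\pi}{512}\,q^2\,{}_2F_1\big(\tfrac34,\tfrac54;3;q\big).
$$

### 3.3. Results for UE ($\beta=2$)

- $M=2$, $N=2$:

$$
f=\tfrac38\,q\Big[\pi-4\Theta(q-1)\arctan\sqrt{q-1}\Big].
$$

- $M=3$, $N=3$:

$$
f=\frac97q^{7/2}S_3+\frac{27}{448}\Big[(35q^3-35q^2+77q-45)S_2+\Theta(q-2)(3-q)(19q-45)\sqrt{q-2}\Big],
$$

where

$$
\begin{aligned}S_3&=\tfrac\pi8-\tfrac{3\pi}8\Theta(q-1)+\tfrac34\Theta(q-2)\arctan\sqrt{q(q-2)},\\ S_2&=\tfrac\pi4\Theta(q-1)-\Theta(q-2)\arctan\sqrt{q-2}.\end{aligned}
$$

- $M=4$, $N=4$, for $3<q<4$:

$$
f=\frac{225\,q^7}{8192}\int_q^4\frac{3\arctan\sqrt{(t-1)(t-3)}-\pi}{t\sqrt{t-1}}\,dt+\text{elementary terms}.
$$

### 3.4. Results for SE ($\beta=4$)

- $M=2$, $N=2$:

$$
f=\frac{15}{64}\Big\{\pi q^2(3-q)-4\Theta(q-1)\Big[q^2(3-q)\arctan\sqrt{q-1}+(2-q)(q-1)^{3/2}\Big]\Big\}.
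$$

## 4. Limits of Closed Forms

### 4.1. Classification

An analytic function is *elementary* if it is obtained from rational functions by finitely many algebraic operations, exponentials and logarithms. Complex constants and roots of arbitrary algebraic equations are allowed. It is *Liouvillian* if indefinite integration is allowed as well.

To count integrations, let $L_0$ be the class of algebraic functions. Let $L_r$ consist of the finite sums $\sum_iA_ih_i$ with $A_i$ algebraic and $h_i'\in L_{r-1}$. The *weight* of a function is the least $r$ for which it belongs to $L_r$. For example, the polylogarithm $\mathrm{Li}_r$ of an algebraic argument has weight at most $r$.

**Theorem.** *Let $F(p)$ be the shot-noise density for the ensemble (1). For $k=1,\dots,N$, let $I_k$ be the interval $(k-1)/4<p<k/4$.*

*(a) For $\beta=2,4$, the weight of $F$ on $I_k$ is exactly*

$$
r=\lfloor N/2\rfloor-\lfloor k/2\rfloor .
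$$

*(b) For $\beta=1$ with $M-N$ odd, it is exactly*

$$
r=\lfloor(N+1)/4\rfloor-\lfloor(k+1)/4\rfloor .
$$

*In cases (a) and (b), $F$ is elementary on $I_k$ if and only if $r\le1$. If $r\ge2$, it cannot be obtained by algebraic operations, exponentials and logarithms from any finite set of functions of weight less than $r$.*

*(c) For $\beta=1$ with $M-N$ even, $F$ is Liouvillian on $I_k$ if and only if there is no integer $n\equiv3\pmod4$ with $k\le n\le N$. For $N\le2$ it is elementary on every $I_k$.*

*The impossibility statements hold on every open subinterval of $I_k$.*

Taking $k=1$ gives the thresholds $3$, $6$ and $2$ announced in the introduction. The theorem also limits what special functions can achieve. For instance, in UE with $N\ge6$, dilogarithms of algebraic arguments are not enough.

### 4.2. Upper bounds

The interval $I_k$ corresponds to $q\in J_k=(N-k,N-k+1)$. Put $\sigma=1$ in case (a) and $\sigma=2$ in case (b). The lists in (14) have entries at most $\sigma$ and length at most $d_0=\lceil N/\sigma\rceil$. Let $d_*$ be the least odd positive integer with $\sigma d_*\ge k$. In both cases the number $r$ in the theorem equals

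$$
r=\lfloor d_0/2\rfloor-(d_*-1)/2. \tag{17}
$$

A list of length at most $d_*-2$ has sum less than $k$, so its $S_\lambda$ vanishes on $J_k$. By (12) and (13), $S_\lambda$ is then constant on $J_k$ for lengths $d_*-1$ and $d_*$. By induction, its weight is at most $\lfloor d/2\rfloor-(d_*-1)/2$ for every larger length $d$. Hence (14) has weight at most $r$.

If $r\le1$, the only integrands that occur are rational in $q$ and in one square root of a polynomial of degree at most two. So $f$ is elementary. The assertion for $N\le2$ in (c) follows from (15) and (16).

The lower bounds in (a) and (b) are proved in appendix A. The rest of (c) is proved in appendix B.

## 5. Conclusion

The explicit inversion that Kumar and Pandey carried out for the conductance extends to shot noise, in elementary terms, up to $N=3$ for UE and SE and up to $N=6$ for OE with $M-N$ odd. Beyond these values no elementary formula for the whole distribution exists. Equation (14) is still a finite formula, and it uses the least possible number of nested integrations. For OE with $M-N$ even, the limit is $N=2$ even when arbitrary quadratures are allowed.

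The difference between the three thresholds can be seen in the transforms. In (8) each eigenvalue of UE or SE can contribute an error function, whereas OE needs only one for each pair. A half-integer $\alpha$ brings in Kummer functions, whose products with an error function invert to elliptic integrals. We have not treated the crossover ensembles of [3].

## Appendix A. Proof of the lower bounds in (a) and (b)

Assume $r\ge1$. We work on a small disc centred in $J_k$, shrinking or moving it when necessary. All the differential fields below then have constant field $\mathbb C$.

### A.1. A non-zero term of length $r$

Iterating (12) and (13) in (14) gives

$$
f=\sum_{\boldsymbol\omega}C_{\boldsymbol\omega}(q)\int\omega_1\int\omega_2\cdots\int\omega_r+f_0,\qquad f_0\in L_{r-1}. \tag{A1}
$$

The sum is over distinct words $\boldsymbol\omega=\omega_1\cdots\omega_r$, and the $C_{\boldsymbol\omega}$ are algebraic. Each letter has the form

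$$
\omega=\frac{dq}{(q-b)\sqrt{Q(q)}}, \tag{A2}
$$

where $Q$ is monic of degree one or two, has distinct integer roots, and satisfies $Q(b)\ne0$.

Each letter records one step from a list to a sublist, and it determines the offsets of both. A word therefore determines its whole chain of lists. The poles $b$ increase strictly along every word.

Let $\boldsymbol\omega_*$ be the word of the following chain. Start from the list with sum $N$. If $\sigma=2$ and this list contains an entry 1, remove that entry first. Continue removing entries until $\mu=(\sigma,\dots,\sigma)$, of length $d_*$, is left. By (17) the chain has $r$ steps.

All choices of indices in (12) or (13) that give the same letter contribute with the same sign. Hence $C_{\boldsymbol\omega_*}$ is a non-zero multiple of $\Pi_NS_\mu$ or of $q^{-1/2}\Pi_NS_\mu$.

Let $a=N-\sigma d_*$ be the offset of $\mu$. On $J_k$ we have $0<q-a<2\sigma$. By (11) and (13), $S_\mu=c_\mu$ when $q-a<\sigma$, and $S_\mu=(1-d_*)c_\mu$ when $q-a>\sigma$. The second case cannot occur for $d_*=1$, because $q<N$. Therefore

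$$
C_{\boldsymbol\omega_*}\ne0. \tag{A3}
$$

### A.2. Monodromy

We show that *$f$ is not a polynomial in functions of weight less than $r$*. In particular, its weight is exactly $r$.

Suppose that it is such a polynomial. Choose a compact Riemann surface on which all the algebraic functions involved, and all $\sqrt{q-j}$ for $0\le j\le N$, are single valued. Remove finitely many points to obtain a surface $X$ on which the functions and forms involved are holomorphic.

The letters (A2) are linearly independent in $H^1(X,\mathbb C)$. Indeed, a combination with coefficients $c_{b,Q}$ and zero periods has zero residues. Thus $\sum_Qc_{b,Q}/\sqrt Q=0$ at every point above $q=b$ of the curve defined by the $\sqrt{q-j}$. Sign changes of these square roots permute those points, and they multiply the different $\sqrt Q$ by different characters. So every $c_{b,Q}$ vanishes.

For a loop $\gamma$ in $X$, let $\mathcal M_\gamma$ denote analytic continuation along it, and put $\delta_\gamma=\mathcal M_\gamma-1$. Since $\delta_\gamma$ commutes with differentiation, induction on $r$ gives the standard identity [14]

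$$
\delta_{\gamma_1}\cdots\delta_{\gamma_r}\int\omega_1\cdots\int\omega_r=\prod_{i=1}^r\oint_{\gamma_i}\omega_i . \tag{A4}
$$

Likewise, a product of $r$ such operators annihilates every shorter iterated integral.

Let $\mathcal C$ be the nested group commutator of $\mathcal M_{\gamma_1},\dots,\mathcal M_{\gamma_r}$; for $r=1$, let $\mathcal C=\mathcal M_{\gamma_1}$. Then

$$
\mathcal C-1=[\delta_{\gamma_1},[\delta_{\gamma_2},\dots,\delta_{\gamma_r}]]+\text{products of at least }r+1\text{ operators }\delta .
$$

The ring automorphism $\mathcal C$ therefore fixes our functions of weight less than $r$. By assumption it fixes $f$, so

$$
[\delta_{\gamma_1},[\delta_{\gamma_2},\dots,\delta_{\gamma_r}]]\,f=0. \tag{A5}
$$

By (A1) and (A4), the left side is multilinear in the homology classes of the $\gamma_i$. The resulting identity thus holds for complex homology classes as well.

Choose $\gamma_i$ to have period 1 on the $i$th letter of $\boldsymbol\omega_*$ and period 0 on every other letter. Only permutations of $\boldsymbol\omega_*$ can then contribute to (A5). Among them, only $\boldsymbol\omega_*$ has increasing poles, so only $\boldsymbol\omega_*$ occurs in (A1). Thus (A5) gives $C_{\boldsymbol\omega_*}=0$, contrary to (A3).

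### A.3. Elementary operations do not help

We use Liouville's theorem in the following form [13]. Let $\mathbb F$ be a differential field of characteristic zero. If an element of $\mathbb F$ has a primitive in an elementary extension with the same constants, then it equals $v'+\sum_jc_jv_j'/v_j$, with $v,v_j\in\mathbb F$ and constants $c_j$.

Let $r\ge2$, and suppose that $f$ is elementary over finitely many functions of weight less than $r$. Regroup (A1) as

$$
f=\sum_iA_ih_i+f_0,
$$

where $h_i'\in L_{r-1}$ and the algebraic functions $A_i$ are linearly independent over $\mathbb C$.

The given functions, together with $f_0$, the $A_i$ and the $h_i'$, lie in an algebra $\mathcal B=\mathbb K[t_1,\dots,t_n]$ of the following kind. The field $\mathbb K$ is a finite extension of $\mathbb C(q)$, each $t_l$ has weight less than $r$, and $t_l'\in\mathbb K[t_1,\dots,t_{l-1}]$.

Suppose first that the $t_l$ are algebraically independent over $\mathbb K$. Then no irreducible polynomial $P\in\mathcal B\setminus\mathbb K$ divides $P'$. To see this, let $P'=QP$, and let $P_0$ be the leading coefficient of $P$ in the last variable that occurs in it. Comparing degrees in that variable gives $P_0'=QP_0$. So $P/P_0$ is constant, which is impossible. Consequently a pole of order $l\ge1$ along $P$ becomes a pole of order $l+1$ on differentiation.

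The independence can always be arranged, one generator at a time. If $t_l$ is algebraic over $\mathbb K(t_1,\dots,t_{l-1})$, it differs from its normalized trace by a constant, and so belongs to that field. The statement about poles then puts it in $\mathbb K[t_1,\dots,t_{l-1}]$, and it may be dropped.

For every $l$ we have $f^{(l)}-\sum_iA_i^{(l)}h_i\in\mathcal B$. The Wronskian of the $A_i$ is non-zero, so each $h_i$ is elementary over the fraction field of $\mathcal B$. Apply Liouville's theorem and factor the $v_j$ into irreducibles. This gives

$$
h_i'=v'+\sum_Pc_P\frac{P'}P+\sum_jc_j\frac{z_j'}{z_j},\qquad z_j\in\mathbb K,
$$

with pairwise coprime irreducible polynomials $P$. A pole of $v$ would produce a pole of order at least two, which nothing could cancel. Hence $v\in\mathcal B$, and then every $c_P$ is zero.

Thus $h_i$ is an element of $\mathcal B$ plus a combination of logarithms of algebraic functions. These logarithms have weight at most $1<r$. So $f$ is a polynomial in functions of weight less than $r$, which contradicts A.2. This completes the proof of (a) and (b). ∎

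## Appendix B. Proof of (c)

Here $\alpha\in\mathbb Z+\frac12$. Let $j$ be the least odd positive integer with $2j+1\ge k$, so that

$$
2j-2\le k\le2j+1. \tag{B1}
$$

There is an integer $n\equiv3\pmod4$ in $[k,N]$ exactly when $j\le m$. We must show that $f$ is Liouvillian on $J_k$ if $j>m$, and on no subinterval if $j\le m$.

### B.1. Differential equations in $s$

Differentiating $G_0$ and $G_1$ with respect to $x$ gives

$$
x^2w=\frac{\alpha+1}{2s}w-xw-\frac{G_0'}{2s},\qquad x^3w=-\frac\alpha{2s}w+\Big(1+\frac{\alpha+2}{2s}\Big)xw+\frac{G_1'}{2s}.
$$

Combine these with $\partial_sw=-x^2w$, (4) and (6). Modulo $\mathcal G$, we find

$$
\partial_sW^{(i)}\equiv(A-\theta_i)W^{(i)}+\frac i{2s}W^{(i-1)}, \tag{B2}
$$

$$
\partial_sD^{(i)}\equiv(\operatorname{tr}A+1-\theta_i)D^{(i)}-\frac\kappa{2s}W_1^{(i)}+\frac i{2s}D^{(i-1)}, \tag{B3}
$$

where

$$
A=\begin{pmatrix}-\frac{\alpha+1}{2s}&1\\[2pt] \frac\alpha{2s}&-1-\frac{\alpha+2}{2s}\end{pmatrix},\qquad\theta_i=N-1-2i+\frac i{2s}.
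$$

We regard $D^{(i)},W_0^{(i)},W_1^{(i)}$ as formal basis vectors of *degree* $i$ over $\mathbb C(s)$, with the derivation defined by (B2) and (B3). No independence of the actual functions is assumed. By (9), $Z$ is represented by an element of degree exactly $m$.

Fix an open interval $J\subseteq J_k$. Call an element *good* if its inverse Laplace transform agrees on $J$ with an analytic Liouvillian function. Terms in $\mathcal G$ do not affect this property, by section 3.1.

Multiplication by $s$ corresponds to differentiation in $q$, and $\partial_s$ corresponds to multiplication by $-q$. Division by $s-c$ corresponds to solving $y'-cy=h$. Hence the good elements form a $\mathbb C(s)$-vector space that is closed under $\partial_s$.

Let $\rho_i=\mathcal L^{-1}\{H^i\}$. The inverse transform of $W_l^{(i)}$ is

$$
\int_{-1}^1x^l(1+x)^\alpha\rho_i(t-x^2)\,dx,\qquad t=q-(N-1-2i). \tag{B4}
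$$

Here $\rho_0=\delta$, and for $i\ge1$ the function $\rho_i(\tau)$ is a positive multiple of $\tau^{i/2-1}$ on $0<\tau<2$.

### B.2. Every element of degree less than $j$ is good

For $i\le j-2$, (B1) gives $t<0$ on $J_k$, so (B4) vanishes there. For $i=j-1$ it gives $t<2$. Since $j-1$ is even, $\rho_{j-1}$ is then a delta function or a truncated integer power, and (B4) is algebraic. So both components of $W^{(i)}$ are good for $i<j$.

Now multiply (B3) by $s$ and invert. The inverse transform $y$ of $D^{(i)}$ satisfies

$$
(N-1-2i-q)\,y'+\text{const}\cdot y=h,
$$

where $h$ comes from $W_1^{(i)}$, $D^{(i-1)}$ and $\mathcal G$. The leading coefficient does not vanish on $J_k$. By induction, $D^{(i)}$ is good for $i<j$.

If $j>m$, it follows that $Z$ is good for $J=J_k$. This is the positive half of (c). From now on assume $j\le m$.

### B.3. The element $W_0^{(j)}$ is not good

Write $\rho_j(\tau)=c\,\tau^{j/2-1}$ on $(0,2)$. Equations (11) and (13), for the list $(2,\dots,2)$ of length $j$, show that

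$$
\rho_j(\tau)=(1-j)\,c\,\tau^{j/2-1}+\text{polynomial},\qquad2<\tau<4 .
$$

Define

$$
K(t;z)=\int_{-z}^z(1+x)^\alpha(t-x^2)^{j/2-1}dx .
$$

Take $i=j$ and $l=0$ in (B4). By (B1), $J_k$ corresponds to one of four intervals of $t$. Up to the factor $c$ and an additive algebraic function, (B4) equals

$$
\begin{cases}K(t;\sqrt t),&0<t<1,\\ K(t;1),&1<t<2,\\ K(t;1)-jK(t;\sqrt{t-2}),&2<t<3,\\ (1-j)K(t;1),&3<t<4.\end{cases}
$$

The last case means $k=2j-2$, which requires $j\ge3$.

Analytic continuation preserves the Liouvillian property [19]. In the third case, continuation around $t=2$ changes the sign of the second term only. So in each of the last three cases, goodness would make $K(t;1)$ Liouvillian.

Continue $K(t;1)$ to $0<t<1$ through the upper half-plane and through the lower half-plane. Since $j$ is odd, the contributions from $x^2>t$ are opposite, and the two continuations add up to $2K(t;\sqrt t)$. In all four cases, therefore, goodness would make $K(t;\sqrt t)$ Liouvillian.

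Expanding $(1+x)^\alpha$ gives

$$
K(t;\sqrt t)=\text{const}\cdot t^{(j-1)/2}\,{}_2F_1\Big(-\frac\alpha2,\frac{1-\alpha}2;\frac{j+1}2;t\Big),
$$

with a non-zero constant. The exponent differences of this hypergeometric equation are $(j-1)/2$, $\alpha+j/2$ and $1/2$. The first two are integers.

By Kimura's theorem [15], a hypergeometric equation has a non-zero Liouvillian solution only in two situations. Either some signed sum of its three exponent differences is an odd integer, or the differences belong to Schwarz's table up to order, signs and integer shifts. In every entry of that table, either two differences lie in $\mathbb Z+\frac12$ or none is an integer. Neither situation occurs here, so $W_0^{(j)}$ is not good.

### B.4. Descent in the degree

It remains to exclude cancellation between the terms of (9).

**Lemma.** *Suppose there is a good element of degree exactly $i$. Then there is a vector*

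$$
Y=W^{(i)}+\text{terms of lower degree}
$$

*whose two components are good. If $i\ge1$, there is also a good element of degree exactly $i-1$.*

*Proof.* We first show that the system $V'=AV$ is irreducible. Its solutions are $V=s^{-(\alpha+1)/2}(h,h')^T$, where

$$
sh''+(s+\tfrac12)h'-\tfrac\alpha2h=0 .
$$

A non-zero solution of this Kummer equation with $h'/h$ rational would be $s^\rho$ or $s^\rho e^{-s}$ times a polynomial, with $\rho\in\{0,\frac12\}$. At infinity it would have to behave like $s^{\alpha/2}$ or $s^{-(\alpha+1)/2}e^{-s}$. Both exponents lie in $\frac14+\frac12\mathbb Z$, so there is no such solution. Hence no non-zero solution $V$ is proportional to a rational vector.

It follows that no non-zero rational row vector $\eta$ has $\eta'+\eta A$ proportional to $\eta$. For such an $\eta$, all the functions $\eta V$ would satisfy one first-order equation, and some non-zero $V$ would have $\eta V=0$.

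Let $U\neq0$ be the space of degree-$i$ parts of good elements of degree at most $i$. It is stable under (B2) and (B3) with the lower terms omitted. The plane spanned by $W_0^{(i)},W_1^{(i)}$ is also stable, and we have just seen that it contains no stable line.

If $U$ does not contain this plane, it must therefore be a line spanned by some $D^{(i)}+\eta_0W_0^{(i)}+\eta_1W_1^{(i)}$, with $\eta_0,\eta_1$ rational. Stability of this line means

$$
2s\eta_0'+(\alpha+2)\eta_0+\alpha\eta_1=0,\qquad 2s\eta_1'+(\alpha+1)\eta_1+2s(\eta_0-\eta_1)=\kappa .
$$

A rational solution has no finite pole other than $s=0$. So $\eta_0=\sum_ne_ns^n$ is a Laurent polynomial. Eliminating $\eta_1$ gives

$$
\sum_ne_n\Big[4(n+\alpha+1)s^{n+1}-(2n+\alpha+1)(2n+\alpha+2)s^n\Big]=\alpha\kappa .
$$

None of the numerical factors vanishes, since $\alpha\in\mathbb Z+\frac12$. The left side is therefore either zero or contains at least two different powers of $s$, which is a contradiction. So $U$ contains the plane, and $Y$ exists.

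Now let $i\ge1$, and write

$$
Y=W^{(i)}+\xi D^{(i-1)}+BW^{(i-1)}+\cdots,
$$

with a rational column vector $\xi$ and a rational $2\times2$ matrix $B$. The components of $\partial_sY-(A-\theta_i)Y$ are good and have degree at most $i-1$. Suppose that their parts of degree $i-1$ both vanish.

The coefficient of $D^{(i-1)}$ gives $\xi'=(A-\chi)\xi$ with a rational scalar $\chi$. Then $\xi\exp\int\chi$ solves $V'=AV$, so $\xi=0$. The coefficient of $W^{(i-1)}$ now gives

$$
B'+BA-AB+\Big(\frac1{2s}-2\Big)B+\frac i{2s}\mathbf 1=0 .
$$

Its trace, with $b=\operatorname{tr}B$, is

$$
2sb'+(1-4s)b=-2i .
$$

Again $b$ must be a Laurent polynomial. The operator on the left sends $s^n$ to $(2n+1)s^n-4s^{n+1}$, so it cannot produce a non-zero constant. This contradiction shows that one of the two components has degree exactly $i-1$. ∎

Suppose finally that $f$ is Liouvillian on $J$. Then (9) gives a good element of degree $m\ge j$. Repeated use of the lemma produces a good element of the form $W_0^{(j)}$ plus terms of degree less than $j$. Those terms are good by B.2, so $W_0^{(j)}$ is good. This contradicts B.3 and completes the proof of (c). ∎
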